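# Sharp cost estimates for the global optimization of infinite time averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyhaghi, Alimo, Zhao and Bewley proved that their Delaunay-based algorithm approaches an achievable target value, but gave no rate. We present two new algorithms on $[0,1]^n$ and determine their worst-case costs.

The first assumes an achievable target, a Hessian between $-2KI$ and $2KI$ with $K$ unknown, and measurements of guaranteed accuracy $\alpha$ at cost $\alpha^{-\kappa}$. For small $\varepsilon$, its expected cost of coming within $\varepsilon$ of the target is optimal up to a factor polynomial in $n$.

The second assumes independent stationary runs with exponential tails, and a power-law upper bound around a minimizer with an unknown exponent $s_i$ in each coordinate. It needs no target. After $N$ samples, its error is at most an explicit constant times $(\log\log N/N)^{1/(2+\sum 1/s_i)}$, asymptotically in probability. Under Gaussian noise, no algorithm improves this constant on a set of exponents of positive measure.

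## I. Introduction

This paper concerns the amount of simulation needed to optimize a long-time statistic of an ergodic system. The objective has the form

$$f(x)=\lim_{N\to\infty}\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\Omega=[0,1]^n, \tag{1}$$

where $f_i(x)$ is a stationary process. A simulation approximates $f(x)$ with a sampling error and possibly a discretization error. We write $x^*$ for a minimizer, $f^*=f(x^*)$, and $\eta$ for the candidate point of an algorithm. The smallest face of $\Omega$ containing $x^*$ is denoted by $F^*$, so $F^*=\Omega$ when $x^*$ is interior. The volume of the unit ball is $\omega_n$.

The α-DOGS algorithm [2] treats (1) by varying the averaging length from point to point. Theorem II.4 of [1] shows that a version with an achievable target $f_0\ge f^*$ satisfies $\limsup f(\eta_k)\le f_0$. It assumes Hessian and Lipschitz bounds on $f$ and on all regressions, and that every error is at most a fixed multiple of its nominal uncertainty. It gives no rate and does not cover discretization error.

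Rates are known for other methods. With exact values and a bounded Hessian, the order $\varepsilon^{-n/2}$ is classical [3]. Measurements of variable accuracy are treated in [4, 5]. These results leave the exponential dependence on $n$ undetermined, and an exponential gap also remains for general algorithms in the recent Lipschitz theory of [6]. With random errors, local minimax rates for known smoothness are given in [7], and adaptation to unknown smoothness is achieved at the price of a power of $\log N$ in [8–10]. The closest exact constant known to us is that of [6], for a known Lipschitz bound and a failure probability sent to zero first.

Lower bounds containing a full factor $\log N$ are stated for sequential designs in [11, 12]. For Hölder exponents at most one, such a bound is incompatible with Theorem III.4 below, and already with median elimination [13] on a grid. The proof in [11] applies Fano's inequality with the arguments of the divergence reversed.

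In this paper, the conclusion of [1] is strengthened in two ways, each by a new algorithm.

1. For a two-sided Hessian bound, an achievable target and bounded errors, the optimal cost for small $\varepsilon$ is $\varepsilon^{-\kappa}(K/2\varepsilon)^{n/2}/\omega_n$, up to a polynomial in $n$. Any method that relies only on the upper Hessian bound pays a further factor $2^{n/2}$, again up to a polynomial.
2. For random errors and $n$ unknown growth exponents, we find the optimal adaptive rate and its exact constant. There are about $(\log N)^n$ possible shapes for the well around $x^*$, which suggests a cost proportional to $n\log\log N$. The correct coefficient is $\max\{1,n-1\}$, because one measurement can test many wells that cross each other.

Section II treats bounded errors. Section III presents and analyzes the algorithm for random errors, and Section IV proves its optimality. Section V concludes.

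## II. Problems with Target Value and Bounded Errors

### A. Algorithm

In this section, $f(x)$ can be measured with error at most $\alpha$ at cost $\alpha^{-\kappa}$, for any $\alpha>0$, where $\kappa>0$ is fixed. The errors are otherwise arbitrary.

**Remark 1.** In the model of [1], time step $h$ and averaging time $T$ cost $T/h$ and give the uncertainty $(C_0^2h^{2p}+\sigma_0^2/T)^{1/2}$. If a known multiple of this quantity bounds the error, optimizing $h$ and $T$ gives our model with $\kappa=2+1/p$, up to the unit of cost. Without discretization error, $\kappa=2$.

The algorithm adds a quadratic that makes $f$ convex, as in αBB [14] and the regularization of Lasry and Lions [15]. The convex problem is solved by the Frank–Wolfe method, whose analysis we take from [16].

**Definition II.1.** Given $\delta>0$ and $0<r\le1$, put $K'=2\delta/r^2$ and $\alpha=\delta/(72n^3)$. A *trial* draws a uniform point of $[-2r,1+2r]^n$ and projects it onto $\Omega$, obtaining $c$. Let

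$$\Phi(y)=f(y)+K'|y-c|^2,\qquad D=\{y\in\Omega:|y-c|\le r\}.$$

Starting from $y_0=c$, the trial takes $64n$ steps

$$y_{t+1}=y_t+\lambda_t(v_t-y_t),\qquad \lambda_t=2/(t+2).$$

Here $v_t$ minimizes over $D$ the inner product with an estimate of $\nabla\Phi(y_t)$. The estimate uses one-sided differences of $f$ inside $\Omega$, with step $\sqrt{\alpha/K'}\le1/2$ and accuracy $\alpha$. The last iterate is measured with accuracy $\alpha$, and is *accepted* if the result is at most $f_0+(1+2/n)\delta+\alpha$.

> **Algorithm 1.** For stages $i=0,1,\dots$, set $\delta_i=(1+1/n)^{-i}$.
>
> 1. For $j=0,1,\dots$, set $r_j=(1+1/n)^{-j}$ and perform $\lceil 2(r_j^{-1}+4)^n/\omega_n\rceil$ independent trials with parameters $(\delta_i,r_j)$.
> 2. At the first acceptance, take the accepted point as $\eta$ and begin the next stage.

### B. Convergence analysis of Algorithm 1

We make two assumptions.

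1. The function $f$ is twice differentiable, and $-2KI\preceq\nabla^2f\preceq2KI$ on $\Omega$ for some unknown $K>0$.
2. The target is achievable: $f^*\le f_0$.

**Lemma II.1.** *An accepted point satisfies $f\le f_0+(1+3/n)\delta$. If $K'\ge K$, a trial is accepted with probability at least $\omega_n/(r^{-1}+4)^n$.*

*Proof.* The first claim follows from $2\alpha\le\delta/n$.

Suppose that $c\in F^*$ and $|c-x^*|\le r$. The derivative of $f$ along $F^*$ vanishes at $x^*$. Evaluating $\Phi$ at the midpoint of $c$ and $x^*$ therefore gives

$$\min_D\Phi\le f^*+Kr^2/4+K'r^2/4\le f^*+\delta.$$

Each estimated partial derivative has error at most $3\sqrt{K'\alpha}$. As $D$ has diameter at most $2r$, the point $v_t$ solves the exact linear problem to within $6r\sqrt{nK'\alpha}=\delta/n$.

Put $E_t=\Phi(y_t)-\min_D\Phi-\delta/n$. Since $0\preceq\nabla^2\Phi\preceq4K'I$,

$$E_{t+1}\le(1-\lambda_t)E_t+16\delta\lambda_t^2.$$

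By induction, $E_t\le64\delta/(t+2)$ for $t\ge1$. The last iterate thus has $f\le\Phi\le f^*+(1+2/n)\delta$, and it is accepted.

It remains to bound the probability that $c$ is as supposed. If $x^*$ has $j$ coordinates in $\{0,1\}$, the suitable draws have volume at least

$$(2r)^j\omega_{n-j}r^{n-j}\ge\omega_nr^n.$$

Dividing by $(1+4r)^n$ proves the claim. □

**Theorem II.2.** *Let $0<\varepsilon\le1$ and $V=(K/2\varepsilon)^{n/2}/\omega_n$.*

*(a) Under Assumptions 1 and 2, the expected cost after which Algorithm 1 permanently satisfies $f(\eta)\le f_0+\varepsilon$ is at most*

$$C_\kappa\, n^{3+3\kappa}\,\varepsilon^{-\kappa}\,\frac{(\sqrt{K/2\varepsilon}+5)^n}{\omega_n}, \tag{2}$$

*where $C_\kappa$ depends only on $\kappa$. In particular, $\limsup f(\eta)\le f_0$ almost surely.*

*(b) Consider any randomized algorithm with budget $B$, which may know $K$, $f_0$ and $\varepsilon$. For some $f$ satisfying the assumptions and some admissible errors,*

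$$P\{f(\eta)\le f_0+\varepsilon\}\le e\,\frac{1+B(4\varepsilon)^\kappa}{V}. \tag{3}$$

*If the lower Hessian bound is dropped from Assumption 1, then (3) holds with $2^{n/2}V$ in place of $V$.*

*Consequently, if also $\varepsilon\le K/(1000n^2)$, the least budget that guarantees success with probability $1/2$ lies between $c_\kappa V\varepsilon^{-\kappa}$ and $C'_\kappa n^{3+3\kappa}V\varepsilon^{-\kappa}$, with $c_\kappa>0$.*

*Proof.* (a) The numbers $u_j=(r_j^{-1}+4)^n$ satisfy $6/5\le u_{j+1}/u_j\le e$. In stage $i$, let $j^*$ be the first index with $K'\ge K$. Then

$$u_{j^*}\le e\big(\sqrt{K/2\delta_i}+5\big)^n.$$

By Lemma II.1, each batch with $j\ge j^*$ fails with conditional probability at most $e^{-2}$. Summing the geometric series on both sides of $j^*$, the expected number of trials is at most $Cu_{j^*}/\omega_n$. Each trial costs at most $Cn^2(72n^3/\delta_i)^\kappa$.

Let $I$ be the first stage with $(1+3/n)\delta_I\le\varepsilon$. Then $\delta_I\ge e^{-4/n}\varepsilon$ and $\sum_{i\le I}\delta_i^{-\kappa}\le C_\kappa n\varepsilon^{-\kappa}$. Summing the costs of these stages gives (2). Every point accepted from stage $I$ onward is within $\varepsilon$ of the target.

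(b) Put $\rho=(1+\frac1{2n})\sqrt{2\varepsilon/K}$. Consider the radial function equal to $K\rho^2/2-K|x|^2$ for $|x|\le\rho/2$, and to $K(\rho-|x|)_+^2$ otherwise. Its gradient is $2K$-Lipschitz. A slight mollification gives a smooth $\psi$ with the same Hessian bound, with $0\le\psi\le4\varepsilon$ and $\psi(0)>\varepsilon$, supported in a ball of volume at most $(1+1/n)^n/V\le e/V$.

Take $f(x)=f_0+\psi(0)-\psi(x-z)$ with $z$ uniform in $\Omega$. Answer $f_0+\psi(0)$ whenever $\alpha\ge4\varepsilon$, and answer exactly otherwise.

Fix the random seed, and follow the execution in which every answer is $f_0+\psi(0)$. It makes at most $B(4\varepsilon)^\kappa$ queries with $\alpha<4\varepsilon$. The actual execution can succeed only if one of these queries, or the final output of this execution, lies in the support of $\psi(\cdot-z)$. A union bound gives (3).

With only the upper Hessian bound, use instead a mollification of $K(\rho^2/2-|x|^2)_+$, whose radius is smaller by a factor $\sqrt2$.

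Finally, $\varepsilon\le K/(1000n^2)$ implies $V\ge4e$ and $(\sqrt{K/2\varepsilon}+5)^n\le e\,\omega_nV$. The last assertion follows from (2), Markov's inequality and (3). □

**Remark 2.** In [1], the errors are bounded by an *unknown* multiple $\gamma$ of the nominal accuracy. In that case, request accuracy $\alpha/(1+i+j)$. Lemma II.1 applies once $i+j\ge\gamma$, so every stage ends almost surely and $\limsup f(\eta)\le f_0$ still holds.

## III. Optimization with Random Errors and Unknown Smoothness

### A. Algorithm

A *run* of length $m$ at $x$ returns the mean of $m$ consecutive samples $f_i(x)$ and costs $m$. Runs may be extended. There is no discretization error in this section.

The algorithm works in epochs $k\ge3$. The run length $m=m_k$ is either constant or equal to $k$. Set $\nu=\max\{1,n-1\}$ and

$$M=M_k=\lceil e^{k/\log k}\rceil,\quad L=\lceil\log k\rceil,\quad g=L^2,\quad Q=2^g,\quad q=\lfloor Qk^{-\nu}e^{-\sqrt L}\rfloor.$$

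Thus $Q$ eventually exceeds every power of $k$, while $Q=M^{o(1)}$ and $L\sim\log\log(mM)$.

The *survey* consists of one run of length $m$ at each of the first $M$ points of the Halton sequence. We use the fact that every axis-parallel box $B\subset\Omega$ contains $M|B|+O((\log M)^n)$ of these points [17].

**Definition III.1.** For $\ell\in\mathbb N^n$, an *$\ell$-box* is a closed dyadic box with sides $2^{-\ell_i}$. Write $|\ell|=\sum\ell_i$. The index $\ell$ is *admissible* if all $\ell_i\ge g$ and $2^{|\ell|}\le M/Q$.

An $\ell$-box is *inner* if, for each $i$, the $i$th coordinate of its centre is at least $3L2^{-\ell_i}$ from both $0$ and $1$. Otherwise it is *outer*.

A *row* consists of the $Q$ $\ell$-boxes in one $(\ell-g\mathbf e_1)$-box. For $n\ge2$, a *column* consists of those in one $(\ell-g\mathbf e_2)$-box. Rows and columns are called *lines*.

**Definition III.2.** A *profile* is a function

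$$\varphi(u)=\Big(1-\sum_i|u_i/\rho_i|^{a_i}\Big)_+,\qquad \rho_i\in\{L,\dots,2L\},\quad a_i\in\{\tfrac1L,\tfrac2L,\dots,L\}.$$

The *score* of an inner $\ell$-box with centre $z$ is the weighted mean of the survey values, the point $x$ having weight $\varphi\big((2^{\ell_i}(x_i-z_i))_i\big)$. It is zero if all weights vanish.

**Definition III.3.** *Halving* with parameter $t\ge1$ acts on a finite set of points. In round $i=0,1,\dots$, it performs $\lceil t(3/2)^i\rceil$ new runs at each remaining point and retains the half, rounded up, with the lowest means. It stops when one point remains.

These profiles are optimal recovery kernels of the kind used in [18]. Halving is median elimination [13], and screening followed by remeasurement appears in [19].

> **Algorithm 2.** In epoch $k$:
>
> 1. Extend the survey to $M$ points and length $m$.
> 2. For each profile and admissible $\ell$, visit the inner boxes in order of increasing score. *Keep* a box if each of its lines has fewer than $q$ kept boxes, and reject it otherwise. The first $\lfloor2^{|\ell|}k^{-n-1}\rfloor$ rejected boxes are *reserves*.
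> 3. For each profile and each value $h$ of $|\ell|$, form a pool from the boxes with $|\ell|=h$. It consists of the points given by Lemma III.1, the centres of the reserves and the vertices of the outer boxes. Apply halving to the pool with $t=L^{n+1}M2^{-h}$.
> 4. The *finalists* are the winners of step 3 and $Q^2$ independent uniform draws from the survey points. Perform $\lceil M/Q^3\rceil$ new runs at each, and take as candidate the one with the lowest mean.

We denote by $\eta_N$ the latest candidate when the total cost is $N$.

### B. Convergence analysis of Algorithm 2

The assumptions of Section II are replaced by the following. None of their constants is given to the algorithm.

3. For some minimizer $x^*$ and some $s_i,K_i>0$,
$$f(x)-f^*\le\sum_iK_i|x_i-x_i^*|^{s_i}\qquad(x\in F^*).$$
4. Each run is an independent realization of a stationary process with mean $f(x)$. For some $b>0$ and all $x$, we have $E\exp(|f_1(x)-f(x)|/b)\le2$. A run of length $m_k$ has variance at most $\sigma_k^2/m_k$, where $\sigma_k\to\sigma>0$.

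Assumption 1 implies Assumption 3 with $s_i=2$ and $K_i=K$. If $m_k=k$ and the covariances are uniformly summable, $\sigma^2$ can be taken as the supremum of the long-run variances.

Put $d=\sum_i1/s_i$ and

$$C_{s,K}=\int_{\mathbb R^n}\Big(1-\sum_iK_i|u_i|^{s_i}\Big)_+^2du=\frac{2^{n+1}}{\Gamma(3+d)}\prod_i\frac{\Gamma(1+1/s_i)}{K_i^{1/s_i}},$$

$$\varepsilon_N=\left(\frac{2\nu\sigma^2\log\log N}{C_{s,K}\,N}\right)^{1/(2+d)}. \tag{4}$$

All estimates below are for large $k$. The first lemma is the reason that $\nu$ appears in (4) instead of $n$.

**Lemma III.1.** *For a fixed profile and a fixed $h$, one can construct at most $gk^{\nu-1}2^hq/Q$ points such that every kept box with $|\ell|=h$ contains one of them.*

*Proof.* For $n=1$, take the centres of the kept boxes.

For $n\ge2$, fix $\ell_3,\dots,\ell_n$ and the residue of $\ell_1$ modulo $g$. There are at most $gk^{n-2}$ such choices. The corresponding admissible indices form a progression with difference $g(\mathbf e_1-\mathbf e_2)$.

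For each $\ell$ in the progression, the $\ell$-boxes inside one $(\ell-g\mathbf e_1-g\mathbf e_2)$-box form a $Q\times Q$ array. Add boxes to the kept ones, allowing repetitions, until every line has exactly $q$. This is possible because an array with a deficient row also has a deficient column.

If $\ell'=\ell+g(\mathbf e_1-\mathbf e_2)$, then $\ell-g\mathbf e_2=\ell'-g\mathbf e_1$. Each column for $\ell$ therefore occupies the same region as a row for $\ell'$. Pair the $q$ chosen boxes of that column with the $q$ chosen boxes of that row.

These pairings split all chosen boxes into $2^hq/Q$ chains. Along a chain, the first sides are nested and decreasing, the second sides are nested and increasing, and the other sides are constant. The boxes of a chain thus have a common point. □

**Lemma III.2.** *Fix $c>0$.*

*(a) Let $\xi_i$ be the errors of independent runs of length $m$, and let $Z=\sum w_i\xi_i$, where $\sum w_i^2\le m/\sigma^2$ and $\max|w_i|\le M^{-c}$. Then, for $0\le x\le L$,*

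$$Ee^{\pm xZ}\le e^{(1+o(1))x^2/2},\qquad P\{\pm Z\ge x\}\le e^{-(1-o(1))x^2/2}.$$

*(b) Halving on $P$ points uses at most $16Pt$ runs. If $t\ge M^c$, then with probability at least $1-k^{-2}$ the value of $f$ at the winner exceeds its least value in the pool by at most $51\sigma\sqrt{L/(mt)}$.*

*Proof.* (a) Jensen's inequality gives $Ee^{|\xi_i|/b}\le2$. Hence, for $|v|\le1/(2b)$,

$$\log Ee^{v\xi_i}\le v^2\sigma_k^2/(2m)+C|v|^3.$$

Take $v=\pm xw_i$ and sum over $i$. The cubic terms total at most $Cx^2mLM^{-c}=o(x^2)$. The tail bound follows by Markov's inequality.

(b) Round $i$ has $P_i\le2P/2^i$ points and $t_i\le2t(3/2)^i$ runs per point, which gives the count.

Let $\xi_a$ be the error of the mean at point $a$ in this round, and let $a^*$ be the best remaining point. If $a^*$ is removed, every retained $a$ satisfies $f(a)-f(a^*)\le|\xi_a|+|\xi_{a^*}|$. The least value therefore rises by at most

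$$|\xi_{a^*}|+\frac2{P_i}\sum_a|\xi_a|.$$

Since $3\sum_it_i^{-1/2}\le17t^{-1/2}$, the total loss is at most $17\sigma(mt)^{-1/2}\bar Z$. Here $\bar Z$ is a convex combination, with deterministic weights, of the variables $\sqrt{mt_i}\,|\xi_a|/\sigma$.

Apply (a) conditionally on the earlier rounds. By convexity, $Ee^{x\bar Z}\le2e^{(1+o(1))x^2/2}$. Taking $x=3\sqrt L$ gives $P\{\bar Z>3\sqrt L\}\le k^{-2}$. □

**Lemma III.3.** *Let $\lambda>1$ and $0<\zeta<1$ satisfy $(1-\zeta)^2\lambda^{2+d}>1$, and put $\varepsilon=\lambda\varepsilon_{mM}$. Some finalist satisfies $f\le f^*+(1+o(1))\varepsilon$, except with probability at most*

$$k^{-\nu\zeta^2\lambda^{2+d}+o(1)}+O(k^{-2}).$$

*Proof.* Put $r_i=(\varepsilon/K_i)^{1/s_i}$. Choose $\ell$ and a profile such that

$$L\le2^{\ell_i}r_i<2L,\qquad \rho_i=\lfloor2^{\ell_i}r_i\rfloor,\qquad |a_i-s_i|\le1/L.$$

With $h=|\ell|$, we have $2^h=M^{d/(2+d)+o(1)}$, and $\ell$ is admissible. Let $B^*$ be an $\ell$-box containing $x^*$. On $B^*\cap F^*$,

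$$f-f^*\le\varepsilon\sum_iL^{-s_i}=o(\varepsilon).$$

By (4), $\varepsilon^2$ is of order $L^{1-n}2^h/(mM)$. The loss in Lemma III.2(b) is thus $O(\varepsilon/\sqrt L)$. It suffices to show that the pool meets $B^*\cap F^*$, or that one of the random finalists is good enough.

If $B^*$ is outer, one of its vertices lies in $F^*$. We may therefore suppose that $B^*$ is inner, so that $F^*=\Omega$.

*Scores.* Let $A_j=\int(1-\sum|u_i|^{s_i})_+^j\,du$ and $\vartheta=A_2/A_1$. Every $\ell$-box contains $(1+o(1))M2^{-h}$ survey points. By Riemann summation, uniformly over inner boxes, the weights satisfy

$$\sum\varphi^j=(1+o(1))A_jM\prod_ir_i\qquad(j=1,2).$$

Write the score of $B$ as $\mu_B+\tau Z_B$, where $\mu_B$ is its mean and $\tau$ is the largest value of $\sigma(\sum\varphi^2/m)^{1/2}/\sum\varphi$. Each $Z_B$ satisfies Lemma III.2(a). Since $A_2\varepsilon^2\prod r_i=C_{s,K}\varepsilon^{2+d}$, the number $x_0=\vartheta\varepsilon/\tau$ obeys

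$$x_0^2=(2\nu\lambda^{2+d}+o(1))L.$$

Wherever the weight $\varphi$ of $B^*$ is positive, Assumption 3 gives $f-f^*\le\varepsilon(1-\varphi+o(1))$. Hence

$$\mu_{B^*}\le f^*+(1-\vartheta+o(1))\varepsilon. \tag{5}$$

Choose $\zeta'\in(\zeta,1)$ with $(1-\zeta')^2\lambda^{2+d}>1$. Call an inner box *low* if $\mu_B\le f^*+\varepsilon$, and *lucky* if $Z_B\le-(1-\zeta')x_0$.

*Case 1: there are more than $2^hQ^{-3/2}$ low boxes.* Call a survey point good if $f\le f^*+(1+1/L)\varepsilon$ there. By Markov's inequality, good points carry a fraction at least $1/(L+1)$ of the weight of each low box. That total weight is at least $M2^{-h}$, and each individual weight is at most one. Also, a point has positive weight for at most $(4L+1)^n$ boxes.

Good points therefore make up a fraction at least $Q^{-3/2}L^{-O(1)}$ of the survey. The $Q^2$ random finalists all miss them with probability less than $k^{-2}$.

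*Case 2: there are at most $2^hQ^{-3/2}$ low boxes.* The lines containing a low box then cover at most $2\cdot2^hQ^{-1/2}$ boxes.

A box is lucky with probability at most $k^{-\nu'}$, for some fixed $\nu'>\nu$. Scores of boxes more than $4L$ places apart in a line are independent. The number of lucky boxes in a line thus has mean at most $q/2$ and variance at most $(8L+1)Q$. By Chebyshev's inequality, it reaches $q$ with probability at most $k^{O(1)}/Q$. By Markov's inequality, the lines where this happens cover at most $2^hQ^{-1/2}$ boxes, except with probability $k^{-2}$.

We also have $Z_{B^*}\le\zeta x_0$, except with probability $k^{-\nu\zeta^2\lambda^{2+d}+o(1)}$. On this event, (5) shows that every box visited before $B^*$ is low or lucky. Each box rejected up to and including $B^*$ then lies in a line with a low box or with $q$ lucky boxes.

There are at most $3\cdot2^hQ^{-1/2}$ such boxes, fewer than the permitted number of reserves. So $B^*$ is kept or is a reserve, and the pool meets it. □

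**Theorem III.4.** *Under Assumptions 3 and 4, Algorithm 2 satisfies, for every $\lambda>1$,*

$$P\{f(\eta_N)-f^*>\lambda\varepsilon_N\}\longrightarrow0, \tag{6}$$

*uniformly over all problems with given $s_i$, $K_i$, $b$ and $(\sigma_k)$. Moreover,*

$$\limsup_{N\to\infty}\frac{f(\eta_N)-f^*}{\varepsilon_N}\le2\qquad\text{almost surely}. \tag{7}$$

*Proof.* We first count the cost. A fraction at most $6nL/Q$ of the boxes is outer. By Lemma III.1, a pool has at most

$$2^h\big(gk^{-1}e^{-\sqrt L}+k^{-2}+Ck^{n-1}L/Q\big)$$

points. There are at most $k$ values of $h$ and $L^{O(1)}$ profiles. By Lemma III.2(b), steps 3 and 4 use at most $ML^{O(1)}e^{-\sqrt L}$ runs.

This is $o(M_k-M_{k-1})$, since $M_k-M_{k-1}\sim M_k/L$. The total cost through epoch $k$ is therefore $(1+o(1))m_kM_k$. The ratio of consecutive values of $m_kM_k$ tends to one, so it suffices to prove (6) and (7) at the ends of epochs.

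In step 4, the sum of the absolute errors of all finalists has expectation at most $M^{-1/2+o(1)}$, whereas $\varepsilon=M^{-1/(2+d)+o(1)}$. By Markov's inequality, this step loses at most $\varepsilon/L$, except with probability $k^{-2}$.

Lemma III.3 now gives (6), as $\lambda>1$ is arbitrary. For $\lambda=2$ and $\zeta=1/2$, the failure probability is at most $k^{-\nu2^d+o(1)}+O(k^{-2})$. This is summable, and the Borel–Cantelli lemma gives (7). □

**Remark 3.** If a target has margin $\Delta=f_0-f^*>0$, then almost surely $f(\eta_N)\le f_0$ for all large $N$. As $\Delta\to0$, this inequality holds with probability tending to one at cost

$$(1+o(1))\,\frac{2\nu\sigma^2\log\log(1/\Delta)}{C_{s,K}\,\Delta^{2+d}}.$$

## IV. Optimality of the Constant for Random Errors

### A. Test problems

In this section the samples are independent and Gaussian with variance $\sigma^2$. Fix $K_1,\dots,K_n$, a target $f_0$, and $\theta\in(0,1)$. An algorithm chooses $x_1,\dots,x_N$ sequentially, observes one sample at each, and returns $\eta_N$. It may be randomized, and it may know $N$ and all these constants.

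For $s\in(0,\infty)^n$ and $z\in\Omega$, put $\Delta=\theta^{1/(2+d)}\varepsilon_N$ and

$$f_{s,z}(x)=\min\Big\{f_0+\tfrac1N,\ f_0-\Delta+\sum_iK_i|x_i-z_i|^{s_i}\Big\}=f_0+\tfrac1N-\sigma\psi_s(x-z).$$

This function satisfies Assumption 3. For it, reaching the target is the same as having error at most $\Delta$. Let $S_N(s)$ be the probability of reaching the target, averaged over $z\in\Omega$.

The well $\psi_s$ is supported in a box $D_s$ with half-sides $r_i=((\Delta+1/N)/K_i)^{1/s_i}$. Put $H=\log\log N$ and $\beta_i=1/(s_i(2+d))$. Uniformly for $s$ in compact sets,

$$N\!\int\psi_s^2=(2\theta\nu+o(1))H,\qquad N\|\psi_s\|_\infty^2|D_s|\le CH,\qquad \log r_i=-\beta_i\log N+O(\log H). \tag{8}$$

The map $s\mapsto\beta$ is a diffeomorphism onto $\{\beta_i>0,\ \sum\beta_i<1\}$. Fix a closed cube $A$ in this set and a number $u\in(1,1/\theta)$. Choose $\zeta>0$ so small that

$$\gamma:=\nu-(2n+1)\zeta>u\theta\nu.$$

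**Definition IV.1.** Cut $A$ into $R^n$ equal subcubes, where $R=\lceil(\log N)^\zeta\rceil$. Cut each subcube into $J^n$ small cubes, where $J=\lceil(\log N)^{1-2\zeta}\rceil$, and discard those touching its boundary. Choose one point in each remaining small cube, always in the same relative position. The points in one subcube form a *group* $G$, with wells $\psi_j$ and boxes $D_j$ for $j\in G$.

The *coarse* and *fine* partitions of $G$ are the dyadic partitions of $\Omega$ with levels $\lfloor\beta_i\log_2N\rfloor$, where $\beta$ is the lower and the upper corner of the subcube, respectively.

Put $W=\exp((\log N)^{\zeta/2})$. By (8), the half-sides of each $D_j$ are at least $W$ times the fine sides and at most $1/W$ times the coarse sides. Two different boxes $D_j$ differ by a factor at least $W$ in some side. Also, $N|B|\to\infty$ for fine cells $B$. All estimates below are uniform in $G$ and in the chosen relative position.

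**Definition IV.2.** The first $\lceil uN|B|\rceil$ queries in each fine cell $B$ are *regular*, and later ones are *excess*. A coarse cell $B'$ is *sparse* if it receives at most $uN|B'|$ queries in total. Let $Nv_G$ be the number of excess queries in sparse cells.

### B. Lower bound

The first lemma is an energy increment argument, as in Szemerédi's regularity lemma. The second uses a mixture over scales, as in adaptive testing [20].

**Lemma IV.1.** *For every sequence of queries, the average of $v_G^2$ over the groups is at most $2un/R$.*

*Proof.* Let $p^-$ and $p^+$ be the histograms of the queries on the coarse and fine partitions, normalized to have integral one. They have equal integrals on each coarse cell, so

$$v_G\le\int_{p^-\le u}(p^+-p^-)_+=\int_{p^-\le u}(p^--p^+)_+.$$

The function $\chi(y)=\int_0^y(1-w/u)_+\,dw$ is concave, with $\chi''=-1/u$ on $(0,u)$. Expand it around $p^-$. The linear term integrates to zero, and the Cauchy–Schwarz inequality gives

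$$\int\chi(p^-)-\int\chi(p^+)\ge\frac1{2u}\int_{p^-\le u}(p^--p^+)_+^2\ge\frac{v_G^2}{2u}.$$

The left side telescopes along each diagonal of subcubes in the direction $(1,\dots,1)$. There are at most $nR^{n-1}$ diagonals, and $0\le\int\chi(p^\pm)\le1$. □

Let $P_0$ be the law of the execution for the constant function $f_0+1/N$. Let $\tilde P_{j,z}$ be the law in which the well $\psi_j(\cdot-z)$ affects only the regular queries. This law is well defined, since regularity is determined before the sample is drawn. Its likelihood ratio is

$$\Lambda_{j,z}=\exp\sum_{t\text{ regular}}\Big(\psi_j(x_t-z)\xi_t-\tfrac12\psi_j(x_t-z)^2\Big),$$

where the $\xi_t$ are independent standard normal variables under $P_0$. Put $T=(\log N)^\gamma$ and $\Lambda'=\Lambda\mathbf 1\{\Lambda\le T\}$. We write $\operatorname{av}_j$ for the average over $j\in G$.

**Lemma IV.2.** *Uniformly in $j$ and $z$,*

$$E_0(\Lambda_{j,z}-\Lambda'_{j,z})\to0,\qquad E_0\big|\operatorname{av}_j\Lambda'_{j,z}-1\big|\to0. \tag{9}$$

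*If $n\ge2$, then also $E_0Y^2\le C$, where*

$$Y=\sup_{x\in\Omega}\ \operatorname{av}_j\frac1{|D_j|}\int_{\Omega\cap(x+D_j)}\Lambda'_{j,z}\,dz.$$

*Proof.* The cap on regular queries and (8) give the deterministic bound

$$\sum_{\text{regular}}\psi_j(x_t-z)^2\le(2u\theta\nu+o(1))H.$$

Under $\tilde P_{j,z}$, the variable $\log\Lambda_{j,z}$ is half this sum plus a martingale of variance $O(H)$. Since $\gamma>u\theta\nu$, Chebyshev's inequality gives $\tilde P_{j,z}\{\Lambda_{j,z}>T\}\to0$. This is the first part of (9).

For $j\ne j'$ and any $z,z'$, the same cap gives

$$\sum_{\text{regular}}\psi_j(x_t-z)\psi_{j'}(x_t-z')\le CN\|\psi_j\|_\infty\|\psi_{j'}\|_\infty\prod_i\min(r_i,r_i')\le CHW^{-1/2}.$$

A product of likelihood ratios equals a variable of mean one times the exponential of the sum of these cross terms. Put $a=\lceil\log N\rceil$. A product of at most $a$ ratios with distinct indices $j$ therefore has expectation at most

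$$\exp(Ca^2HW^{-1/2})=1+o(1). \tag{10}$$

Now $|G|=(\log N)^{n-2n\zeta+o(1)}$, so $T/|G|\to0$. The second moment of $\operatorname{av}_j\Lambda'_{j,z}$ is at most $T/|G|+1+o(1)$, and its mean tends to one. This proves the second part of (9).

For $n\ge2$ we have $\nu=n-1$, and hence $aT/|G|\to0$. For the centre $x$ of a fine cell, put

$$Y_x=\operatorname{av}_j\frac1{|D_j|}\int_{\Omega\cap(x+2D_j)}\Lambda'_{j,z}\,dz.$$

Then $Y\le\max_xY_x$. Expand $Y_x^a$, bound by $T$ each factor whose index $j$ has already occurred, and apply (10) to the other factors. This gives

$$E_0Y_x^a\le2\cdot2^{na}(1+aT/|G|)^a\le C^a.$$

There are at most $N\le e^a$ fine cells. Thus $E_0Y^a\le(eC)^a$, which bounds $E_0Y^2$. □

**Theorem IV.3.** *In the Gaussian model, for every $\theta\in(0,1)$ and every sequence of algorithms,*

$$\liminf_{N\to\infty}S_N(s)\le\theta\qquad\text{for almost every }s\in(0,\infty)^n.$$

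*In particular, for fixed $K_1,\dots,K_n$ and $\sigma$, no algorithm satisfies the uniform bound (6) with $\lambda<1$ on a set of exponents of positive measure.*

*Proof.* Let $X_{j,z}$ be the sum of $\psi_j(x_t-z)^2$ over the excess queries. Success implies the event

$$\mathcal E_{j,z}=\{X_{j,z}>1/H\}\cup\{\eta_N\in z+D_j\}.$$

Consider an intermediate law, in which an excess query sees the well only if the running sum defining $X_{j,z}$, including that query, is at most $1/H$. This law agrees with the true law on $\{X_{j,z}\le1/H\}$, so it gives $\mathcal E_{j,z}$ the same probability. Its relative entropy with respect to $\tilde P_{j,z}$ is at most $1/(2H)$.

By Pinsker's inequality and (9), the average of $S_N$ over $G$ is therefore at most

$$E_0\operatorname{av}_j\int_\Omega\Lambda'_{j,z}\mathbf 1_{\mathcal E_{j,z}}\,dz+o(1). \tag{11}$$

Let $U$ consist of the coarse cells that are not sparse, together with strips of relative width $1/W$ along the faces of all coarse cells. Then $|U|\le1/u+2n/W$. Since

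$$\int_U\operatorname{av}_j\Lambda'_{j,z}\,dz\le|U|+\int_\Omega\big|\operatorname{av}_j\Lambda'_{j,z}-1\big|\,dz, \tag{12}$$

the set $U$ contributes at most $1/u+o(1)$ to (11).

For $z\notin U$, the box $z+D_j$ lies in a sparse cell. Let $\pi$ be the measure giving mass $1/N$ to each excess query in a sparse cell, so that its total mass is $v_G$. By (8),

$$X_{j,z}\le CH\,\frac{\pi(z+D_j)}{|D_j|}. \tag{13}$$

Suppose that $n\ge2$. Use (13) and $\mathbf 1\{X>1/H\}\le HX$, and exchange the integrals over $z$ and $\pi$. The complement of $U$ then contributes at most

$$E_0\Big[Y\big(CH^2v_G+\max_j|D_j|\big)\Big]\le CH^2(E_0v_G^2)^{1/2}+o(1).$$

Suppose that $n=1$. By (13) and the Hardy–Littlewood weak $(1,1)$ inequality for $\pi$, the points $z\notin U$ for which some $\mathcal E_{j,z}$ occurs have measure at most $CH^2v_G+o(1)$. Applying (12) to this set gives the same bound.

Now average over the groups. By Lemma IV.1, the last contribution is $O(H^2R^{-1/2})+o(1)=o(1)$. Average also over the relative position in Definition IV.1, noting that the discarded cubes have relative volume $o(1)$. Letting $u\uparrow1/\theta$, we obtain

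$$\limsup_{N\to\infty}\frac1{|A|}\int_AS_N\,d\beta\le\theta.$$

This holds for every cube $A$. Fatou's lemma and the Lebesgue differentiation theorem give the first assertion. The second follows by taking rational values of $\theta$ close to one. □

## V. Conclusion

We have replaced the convergence statement of [1] by two quantitative results. With a two-sided Hessian bound, an achievable target and errors of guaranteed size, the cost for small tolerances is determined up to a polynomial in the dimension. With independent stationary runs and unknown coordinatewise growth, the error is bounded by (4) asymptotically in probability. Under Gaussian noise, the constant in (4) is optimal for almost every vector of exponents.

Both results are worst-case statements about new algorithms. They give no rate for the Delaunay iteration itself, and they do not supersede the faster rates of [7–9] for objectives with small near-optimal sets. Algorithm 2 has a large overhead at moderate budgets, and neither algorithm has been tested numerically. The exact power of $n$ in Theorem II.2, and the analogue of (4) with discretization error, are left open.
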